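# Root-n consistency of fractional imputation using Gaussian mixture models: a correction with a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractional imputation from a Gaussian mixture with a growing number of components was proposed by Sang and Kim (2018), whose main theorem asserts a first-order expansion and asymptotic normality of the imputed estimator. We show that the theorem is false as stated. The expansion omits a term of order $n^{-1/2}$, and the assumptions do not identify the parameter. We then prove a corrected theorem for arbitrary missing patterns, under additional assumptions and with bounds on the mixture parameters. The proof combines a first-order condition for the likelihood with one exponential moment inequality. It needs no chaining and no preliminary rate for the fitted density.

## 1 Introduction

Item nonresponse is commonly treated by imputation. Fractional imputation (Kim, 2011) replaces each missing item by several weighted draws from a fitted model. To protect against misspecification, Sang and Kim (2018) took that model to be a Gaussian mixture whose size grows with the sample. Their main result, Theorem 4.3, states that the resulting estimator is $\sqrt n$-consistent and asymptotically normal. Lee and Kim (2019) gave a related statement for conditional mixtures.

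For parametric imputation, it is well known that fitting the model contributes to the asymptotic variance (Wang and Robins, 1998). For nonparametric likelihood estimators, van der Laan (1995) and van de Geer (1997) derived asymptotic normality from score equations and empirical process theory, and Shen (1997) treated sieves. Density estimation by Gaussian mixtures under non-monotone missingness has been studied by Chérief-Abdellatif and Näf (2026) and Zou et al. (2026).

In this paper, we first show that **Theorem 4.3 cannot be proved at its stated strength, because both of its conclusions are false under its assumptions.** We then give a short proof of a corrected theorem. It allows every missing pattern, every dimension, and the numbers of components that Sang and Kim prescribe. It requires positivity, tail, smoothness and regularity conditions that they do not impose, and it restricts the likelihood maximization to an expanding compact set. Our comments concern the arXiv text. We have not examined its supplement or the journal version (Sang, Kim and Lee, 2022).

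Several ingredients are borrowed. The first-order condition for mixtures is due to Lindsay (1983), and bounded likelihood ratios for convex models are used as in van de Geer (2000). Moment matching follows Ghosal and van der Vaart (2001). The approximation of smooth densities follows the idea of Kruijer, Rousseau and van der Vaart (2010). Han, Martínez León and Qian (2026) compare the likelihood maximizer with perturbed mixtures to obtain local Hellinger rates. Here we compare it with two fixed perturbations of the true density, each of which gives one side of the expansion.

Section 2 fixes the notation and Section 3 gives the counterexamples. The estimator is defined in Section 4, and the corrected theorem is stated in Section 5. Section 6 discusses what remains open. The proofs for Section 5 are in the Appendix.

## 2 Basic Setup

Let $Y\in\mathbb R^p$ have density $f_0$, and let $R\in\{0,1\}^p$ indicate its observed coordinates. We observe $n$ independent copies $O_i$ of $O=(R,Y_{obs})$, with empirical measure $P_n$. The parameter $\theta_0$ solves $E_0U(\theta;Y)=0$, and $U_0=U(\theta_0;\cdot)$. The data are missing at random (MAR): the probabilities $\pi_r(y)=\mathrm{pr}(R=r\mid Y=y)$, defined for all $y$, depend only on the coordinates observed under $r$.

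For a function $F(y)$, write $\overline F(O)=\int F(Y_{obs},y_{mis})\,dy_{mis}$. Let $\nu$ be the measure $\pi_r\,dy_{obs}$ on each pattern $r$. If $Y$ has density $f$, then $O$ has $\nu$-density $\bar f$. Define
$$A_fV=\overline{Vf}/\bar f,\qquad A=A_{f_0},\qquad A^*a(y)=\sum_r\pi_r(y)\,a(r,y_{obs}),$$
with $0/0=0$. Thus $AV=E_0(V\mid O)$ and $A^*a=E(a\mid Y)$. By Fubini's theorem,
$$\int a\,\overline F\,d\nu=\int (A^*a)\,F\,dy. \tag{1}$$
We write $\|\cdot\|$ for the $L_2$ norm under the true law, and $\phi_\sigma$ for the $N(0,\sigma^2I)$ density.

Let $\hat f$ be a fitted mixture of $G$ normal densities with a common covariance. For unit $i$ and component $g$, fractional imputation draws $M_{ig}\ge1$ values of the missing part independently from that component's conditional law. Each completed vector $Y_i^{*(gj)}$ has weight $w^*_{igj}=\hat p_{ig}/M_{ig}$, where $\hat p_{ig}$ is the posterior probability of the component. Put
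$$P^*V=\frac1n\sum_{i,g,j}w^*_{igj}V(Y_i^{*(gj)}).$$
The estimator $\hat\theta$ is a root of $P^*U(\theta;\cdot)=0$, which we assume to exist.

Throughout, the largest weight $w_{\max}$ among incomplete units tends to zero in probability. This holds if $\min M_{ig}\to\infty$, at any rate. Given the data and the $M_{ig}$,
$$E(P^*V)=P_nA_{\hat f}V,\qquad \mathrm{var}(P^*V)\le n^{-1}w_{\max}\,P_nA_{\hat f}(V^2). \tag{2}$$

## 3 Counterexamples

Besides MAR, Theorem 4.3 of Sang and Kim (2018) assumes the following.

- (A5) $f_0$ is continuous with finite second moments.
- (A6) For Gaussian mixtures $f$, the functions $f^{-2}$, $\partial f/\partial\alpha$ and $\partial f/\partial\mu$ have finite means, where $\alpha$ and $\mu$ are the mixture proportions and component means.
- (A7) $E_0U^2<\infty$.
- (A8)–(A9) $G=\epsilon^{-\gamma}$ components give an $L_1$ bias of order $\epsilon=O(n^{-1/(2-\Delta)})$, where $\gamma,\Delta>0$ and $\gamma+\Delta<2$.

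With $J_1=P_nAU_0$, its conclusions are
$$P^*U_0=J_1+o_p(n^{-1/2}), \tag{3}$$
$$\sqrt n(\hat\theta-\theta_0)\ \text{ converges to a centered normal law.} \tag{4}$$

Let $\omega(y)\propto\exp(-y^4)$. The densities in the next two examples decay faster than every normal density, so they satisfy (A5)–(A7). Proposition 5.3 with $h=0$ and Step 1 of Appendix B show that they satisfy the bias condition for every $\gamma>0$. Neither example depends on the choice of $G$.

**Example 1: (3) is false.** Let $p=1$, $f_0=\omega$ and $U=y-\theta$, so that $\theta_0=0$. Each unit responds with probability $1/2$, independently of $y$. Let $n_r$ and $\bar y_r$ be the number and the mean of the respondents.

At a fixed point of the EM algorithm, the first two moments $m_1,m_2$ of $\hat f$ equal the imputed moments:
$$m_j=\frac1n\sum_i\{r_iy_i^j+(1-r_i)m_j\},\qquad j=1,2.$$
Hence they are the respondent moments, and (2) gives $P^*U_0=\bar y_r+o_p(n^{-1/2})$. But $J_1=(n_r/n)\bar y_r$, so
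$$\sqrt n(P^*U_0-J_1)=(1-n_r/n)\sqrt n\,\bar y_r+o_p(1)\longrightarrow N\{0,\mathrm{var}(y)/2\}.$$

No other shift-equivariant implementation can satisfy (3) either. Here (3) says that $\hat\theta=(n_r/n)\bar y_r+o_p(n^{-1/2})$. By contiguity, this would also hold under $\omega(y-n^{-1/2})$. Under that law, equivariance gives the same expansion with the extra term $(1-n_r/n)n^{-1/2}$, a contradiction.

**Example 2: (4) is false.** Let $p=2$ and $U=y_2-\theta$. Suppose that $y_1$ is always observed and that $y_2$ is observed exactly when $y_1<0$. Take a smooth nonzero function $s\ge0$ supported in $[0,1]$. The densities $\omega(y_1)\omega(y_2)$ and $\omega(y_1)\omega\{y_2-s(y_1)\}$ give the same law of $O$ but different values of $\theta_0$. No estimator is consistent for both.

**Remark 1.** Their Theorem 4.1, on selecting $G$ by BIC, has the same defect. It requires a positive response rate only for each coordinate separately. Let $p=2$ and observe one coordinate, chosen by a fair coin. The equally weighted mixtures with identity covariance and mean sets $\{(0,0),(1,1)\}$ and $\{0,1\}^2$ give the same law of $O$. No rule can consistently select $G=2$ for the first and $G=4$ for the second.

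## 4 Proposed method

We keep the imputation procedure and only bound the mixture parameters. For an approximation exponent $\gamma>0$, set
$$\varepsilon=n^{-1/(2+\gamma)},\qquad \sigma=\varepsilon^{\gamma/p},\qquad L=(\log n)^2,\qquad K=\lceil\log n\rceil^p\lceil4L/\sigma\rceil^p,$$
and write $I_L=[-L,L]^p$.

Let $G\ge K$ be arbitrary, possibly depending on the data. From now on, $\hat f$ maximizes the observed log-likelihood $\sum_i\log\bar f(O_i)$ over $G$-component mixtures whose means lie in $I_L$ and whose common covariance has eigenvalues in $[\sigma^2,L]$. Up to logarithmic factors, $K$ is $n^{\gamma/(2+\gamma)}$. The choice in (A9) has order at least $n^{\gamma/(2-\Delta)}$, so it satisfies $G\ge K$ for large $n$.

Every such mixture belongs to the convex class
$$\mathcal M_n=\{Q*\phi_\sigma:\ Q\text{ a probability measure on }\mathbb R^p\}.$$

## 5 Asymptotic theory

We begin with two conditions on the data.

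- (B1) $\mathrm{pr}\{R=(1,\dots,1)\mid Y=y\}\ge c>0$ for all $y$.
- (B2) $E_0\exp(c'|Y|)<\infty$ for some $c'>0$.

Assumption (B1) excludes Example 2. It also gives $E_0(V\,A^*AV)=\|AV\|^2\ge c\|V\|^2$, so the self-adjoint operator $A^*A$ is invertible on $L_2(f_0)$. Define $h$, componentwise, by
$$A^*A(U_0+h)=U_0. \tag{5}$$
Taking expectations shows that $E_0h=0$. The remaining conditions are as follows.

- (B3) The function $h$ has finite moments of all orders, $\gamma\in(0,2)$, and there is $\delta\in\big(0,\frac{2-\gamma}{4+2\gamma}\big)$ with the following property. For each component of $h$ and each $t\in\{0,\pm n^{-\delta}\}$, some $q\in\mathcal M_n$ satisfies
$$\int\frac{\{q-(1+th)f_0\}^2}{q+f_0}\,dy=O(\varepsilon^2). \tag{6}$$
- (B4) The parameter space is compact and convex, and $\theta_0$ is interior and is the only root of $E_0U(\theta;Y)$. The function $U$ is continuously differentiable in $\theta$. Both $U$ and $\partial U/\partial\theta$ are bounded by a polynomial in $|y|$, uniformly in $\theta$. The matrices $\Gamma=E_0\,\partial U(\theta_0;Y)/\partial\theta$ and $\mathrm{var}(U_0)$ are nonsingular.

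Assumption (B3) takes the place of (A8) and concerns deterministic approximation only. For $t=0$, it says that normal kernels of width $\varepsilon^{\gamma/p}$ approximate $f_0$ to order $\varepsilon$ in Hellinger distance. For $t\ne0$, it asks the same of two small perturbations of $f_0$. Proposition 5.3 verifies it from smoothness. Assumption (B4) collects the usual conditions for estimating equations.

**Lemma 5.1.** *Assume MAR, (B1) and (B2), and let $\delta>0$. Let $V$ be a scalar function of polynomial growth. Let $h$ be any scalar function with mean zero and finite moments of all orders for which (6) can be satisfied at $t=\pm n^{-\delta}$. Then*
$$P_n(A_{\hat f}V-AV-Ah)=O_p\Big\{n^{\delta}\varepsilon^2(\log n)^{3p+1}+n^{-\delta}\|A^*A(V+h)-V\|^2\Big\}.$$

The proof is in Appendix C. Taking $h=0$ gives a law of large numbers for imputed averages. Taking $h$ from (5) removes the second term and gives the corrected expansion.

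**Theorem 5.2.** *Under MAR and (B1)–(B4), for every choice of $G\ge K$,*
$$P^*U_0=J_1+P_nAh+o_p(n^{-1/2}). \tag{7}$$
*Moreover, with $\psi=A(U_0+h)$,*
$$\sqrt n(\hat\theta-\theta_0)\longrightarrow N\big\{0,\ \Gamma^{-1}\mathrm{var}(\psi)(\Gamma^{-1})^{\mathrm T}\big\},$$
*and the limiting covariance is positive definite.*

The proof is in Appendix D. The term $P_nAh$, absent from (3), is the cost of estimating the imputation model. The function $-\Gamma^{-1}\psi$ is the familiar efficient influence function for MAR data (Robins, Rotnitzky and Zhao, 1994).

**Proposition 5.3.** *Assume (B2), $f_0>0$ and $E_0h=0$. Suppose that $\log f_0$ and $h$ have continuous partial derivatives up to an integer order $\beta\ge1$, all of polynomial growth. Then (6) can be satisfied for every $\gamma>p/\beta$, every $\delta>0$ and $t\in\{0,\pm n^{-\delta}\}$, with mixing measure supported in $I_{2L}$. In particular, (B3) holds for suitable $\gamma$ and $\delta$ whenever $\beta>p/2$.*

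The proof is in Appendix E. As an illustration, suppose that a subvector $x$ is always observed and that the other items are observed together with probability $\pi(x)$. Then (5) is solved by
$$h=\{\pi(x)^{-1}-1\}\{U_0-E_0(U_0\mid x)\}.$$
In Example 1 this gives $h=y$. Theorem 5.2 applies there, and $P_nAh=n^{-1}\sum_ir_iy_i$ is the discrepancy found in Section 3, up to $o_p(n^{-1/2})$.

## 6 Discussion

We have shown that the main theorem of Sang and Kim (2018) is false as stated, and that its intended conclusion holds after the changes in Sections 4 and 5. In our version the covariance floor $\sigma^2$ controls the smoothing, and $G$ only has to be large enough.

We do not prove asymptotic normality for the unconstrained mixture fit, for a BIC choice of $G$ below $K$, or for local maxima of the likelihood. We also do not claim that the smoothness of $h$ is necessary. In particular, Proposition 5.3 does not cover estimating functions that are discontinuous in $y$.

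## Appendix

A sequence is called *negligible* if it is $O(n^{-s})$ for every $s$. Constants $C$ do not depend on $n$, which is taken to be large. By (B2), the event $\mathcal E_n$ that all $Y_i$ lie in $I_L$ has probability tending to one.

### A. An exponential moment inequality

Put $\kappa=c/16$. Fix functions $V(y)$, $a(O)$ and $\rho(O)$ with $|V|\le\kappa$, $|a|\le\kappa$ and $0\le\rho\le2$. Set
$$S=A^*(AV+a)-V,\qquad \tau=\|S\|+\|\rho-1-a\|.$$
For a positive density $f$, define
$$u_f=\frac{\bar f-\bar f_0}{\bar f+\bar f_0},\qquad v_f=A_fV-AV,\qquad W_f=2\rho u_f-v_f.$$

**Lemma A.1.** *Under MAR and (B1), $E_0\exp(W_f/100)\le\exp(\tau^2/c)$ for every positive density $f$.*

*Proof.* Drop the subscript $f$. Put $m=\bar f+\bar f_0$, $D=\int u^2m\,d\nu$ and $w=(f-f_0)/(f+f_0)$. Keeping only the complete pattern in $D$ gives
$$\int w^2(f+f_0)\,dy\le D/c.$$
Direct calculation shows that
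$$mv=\int(2V-A_fV-AV)(f-f_0)\,dy_{mis}.$$
By the Cauchy–Schwarz inequality, $mv^2\le16\kappa^2\,\overline{w^2(f+f_0)}$. Hence (1) gives
$$\int v^2m\,d\nu\le16\kappa^2D/c. \tag{8}$$

We next compute the mean of $W$. We have
$$2u\bar f_0=(\bar f-\bar f_0)-u^2m,\qquad v\bar f_0=v\bar f-uvm,$$
and, by (1), $\int v\bar f\,d\nu=\int(V-A^*AV)(f-f_0)\,dy$. Therefore
$$E_0W=\int S(f-f_0)\,dy-\int(1+a)u^2m\,d\nu+\int uvm\,d\nu+2E_0\{(\rho-1-a)u\}.$$
Since $f-f_0=2wf_0+w^2(f+f_0)$ and $|S|\le3\kappa$, the first term is at most $2\|S\|\sqrt{D/c}+3\kappa D/c$. The other three terms are at most $-(1-\kappa)D$, $4\kappa D/\sqrt c$ and $2\|\rho-1-a\|\sqrt D$, respectively. Thus
$$E_0W\le2\tau\sqrt{D/c}-D/2\le4\tau^2/c-D/4.$$

Also $|W|\le5$, and (8) gives $E_0W^2\le25D$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$E_0e^{W/100}\le1+\frac{4\tau^2/c-D/4}{100}+\frac{25D}{100^2}\le e^{\tau^2/c}.\qquad\square$$

### B. Properties of the fitted mixture

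Write $\|F\|_*=\sup_O\overline{|F|}(O)$.

**Lemma B.1.** *On $\mathcal E_n$, the following hold.*

*(a) $\bar{\hat f}(O_i)\ge1/(2n)$ for all $i$, and $P_n(\bar q/\bar{\hat f})\le1+C/n$ for all $q\in\mathcal M_n$.*

*(b) There is a nonrandom set $\mathcal N\subset\mathcal M_n$, with $\log|\mathcal N|\le CK\log n$, that contains some $f$ with $\|f-\hat f\|_*\le n^{-3}$.*

*Proof. Step 1: reduction to $K$ atoms.* Let $Q$ be a probability measure on $I_L$ or $I_{2L}$. Divide the cube into at most $\lceil4L/\sigma\rceil^p$ cells of side at most $\sigma$, and put $J=\lceil\log n\rceil$. By Carathéodory's theorem, we may replace $Q$ on each cell by at most $J^p$ atoms in the closed cell, preserving all moments of degree less than $J$ in each coordinate. The resulting measure $Q'$ has at most $K$ atoms.

Expand $\phi_\sigma(y-\mu)$ in $\mu$ about the center of the cell. The $j$th derivative of the univariate standard normal density has $L_1$ norm and supremum at most $\sqrt{j!}$, by Hermite orthogonality and Fourier inversion respectively. So the term of multi-degree $(j_1,\dots,j_p)$ has $\|\cdot\|_*$ norm at most $\sigma^{-p}\prod_l(j_l!)^{-1/2}$. The terms with all $j_l<J$ have the same integral under $Q$ and $Q'$. Hence
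$$\|(Q-Q')*\phi_\sigma\|_*\le C\sigma^{-p}(J!)^{-1/2},$$
which is negligible.

*Step 2: proof of (a).* Projecting a mixing measure coordinatewise onto $I_L$ does not decrease any $\bar f(O_i)$. By compactness, the likelihood therefore has a maximizer $f^\circ$ over $\mathcal M_n$ with mixing measure on $I_L$. Differentiating along $(1-s)f^\circ+sq$ at $s=0$ gives
$$P_n(\bar q/\overline{f^\circ})\le1\qquad(q\in\mathcal M_n).$$
Taking $q=\phi_\sigma(\cdot-Y_i)$, for which $\bar q(O_i)\ge1$, yields $\overline{f^\circ}(O_i)\ge1/n$.

By Step 1, some mixture allowed in Section 4 is within $n^{-4}$ of $f^\circ$ in $\|\cdot\|_*$. Its log-likelihood is within $2n^{-2}$ of that of $f^\circ$. Consequently, the ratios $x_i=\bar{\hat f}(O_i)/\overline{f^\circ}(O_i)$ satisfy $\sum_i\log x_i\ge-2n^{-2}$. The last display, with $q=\hat f$, gives $\sum_ix_i\le n$. Thus
$$\sum_i(x_i-1-\log x_i)\le2n^{-2}.$$
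Each summand is nonnegative, so $\max_i|x_i-1|\le C/n$. This proves (a).

*Step 3: proof of (b).* Write $\hat f=\hat Q*\phi_\sigma$, where $\hat Q$ mixes normal laws with means in $I_L$ and covariance at most $L$ times the identity. Its mass outside $I_{2L}$ is at most $2pe^{-L/2}$, which is negligible. Move that mass to the origin and apply Step 1. Then round the atoms and weights to multiples of $n^{-k}$, keeping total mass one. For a sufficiently large fixed integer $k$, the total error is at most $n^{-3}$. There are at most $n^{CK}$ possible results. $\square$

### C. Proof of Lemma 5.1

Put $t=n^{-\delta}$ and $b=Ah$. We prove the upper bound. The lower bound follows on replacing $(V,h)$ by $(-V,-h)$.

*Step 1: truncation.* Let $V_t=tV\,1(|tV|\le\kappa)$ and $a=tb\,1(|tb|\le\kappa)$. Since $V$ and $b$ have all moments, $\|V_t-tV\|$ and $\|a-tb\|$ are negligible.

On $\mathcal E_n$, Lemma B.1(a) and the representation $\hat f=\hat Q*\phi_\sigma$ give $A_{\hat f}|V|^s(O_i)\le n\sigma^{-p}L^{C_s}$ for every fixed $s\ge1$. Also $|V_t-tV|\le\kappa^{1-s}t^s|V|^s$. Taking $s$ large, we obtain
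$$P_n(A_{\hat f}V_t-AV_t)=tP_n(A_{\hat f}V-AV)+O_p(n^{-1}). \tag{9}$$

*Step 2: choice of $\rho$.* Take $q$ from (6), and put $\rho=\min(\bar q/\bar f_0,2)$. Since $b\bar f_0=\overline{hf_0}$, the Cauchy–Schwarz inequality in $y_{mis}$, together with (1) and Step 1, gives
$$\int\frac{\{\bar q-(1+a)\bar f_0\}^2}{\bar q+\bar f_0}\,d\nu=O(\varepsilon^2).$$
Where $\bar q\le2\bar f_0$, the integrand is at least $(\rho-1-a)^2\bar f_0/3$. Elsewhere it is at least $\bar q/24$. It follows that
$$\|\rho-1-a\|=O(\varepsilon),\qquad 1-E_0\rho=\int(\bar q-2\bar f_0)_+\,d\nu=O(\varepsilon^2).$$
As $E_0b=0$ and $\varepsilon\ge n^{-1/2}$, Chebyshev's inequality gives
$$P_n\rho=1+tP_nb+O_p(\varepsilon^2). \tag{10}$$
Define $W_f$ and $\tau$ as in Appendix A, using $V_t$, $a$ and $\rho$. Since $A$ and $A^*$ are contractions,
$$\tau\le C\varepsilon+t\|A^*A(V+h)-V\|.$$

*Step 3: lower bound from the likelihood.* We have $2u_f\ge1-\bar f_0/\bar f$, because the difference is $(\bar f-\bar f_0)^2/\{\bar f(\bar f+\bar f_0)\}$. Also $\rho\bar f_0\le\bar q$. Hence, by Lemma B.1(a), (9) and (10),
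$$
\begin{aligned}
P_nW_{\hat f}&\ge P_n\rho-P_n(\bar q/\bar{\hat f})-P_n(A_{\hat f}V_t-AV_t)\\
&\ge tP_n(b-A_{\hat f}V+AV)-O_p(\varepsilon^2).
\end{aligned}
\tag{11}
$$

*Step 4: upper bound from Lemma A.1.* By Markov's inequality and a union bound, with probability at least $1-e^{-x}$,
$$\max_{f\in\mathcal N}P_nW_f\le100\{\tau^2/c+(\log|\mathcal N|+x)/n\}.$$
For the $f$ in Lemma B.1(b), both $|u_f-u_{\hat f}|$ and $|A_fV_t-A_{\hat f}V_t|$ are at most $2\|f-\hat f\|_*/\bar{\hat f}$. This is at most $4n^{-2}$ at every $O_i$. Therefore
$$P_nW_{\hat f}\le O_p(\tau^2+n^{-1}K\log n). \tag{12}$$

Finally, $n^{-1}K\log n=O\{\varepsilon^2(\log n)^{3p+1}\}$. Combining (11) with (12) and dividing by $t$ bounds $P_n(b-A_{\hat f}V+AV)$ from above, as required. $\square$

### D. Proof of Theorem 5.2

By (B3), $n^\delta\varepsilon^2(\log n)^{3p+1}=o(n^{-1/2})$. Lemma 5.1 with $h=0$ shows that $P_nA_{\hat f}V\to E_0V$ in probability for every $V$ of polynomial growth. Applying this to $V^2$ in (2) gives
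$$P^*V=P_nA_{\hat f}V+o_p(n^{-1/2})=E_0V+o_p(1). \tag{13}$$
Now apply Lemma 5.1 to each component of $U_0$, with $h$ from (5). Together with (13), this proves (7).

Let $H$ be $U$ or $\partial U/\partial\theta$. By compactness and dominated convergence, the parameter space is covered by finitely many balls on each of which the oscillation of $H(\cdot;y)$ has arbitrarily small mean. These oscillations have polynomial growth, and $P^*$ is a probability measure. So (13) gives
$$\sup_\theta|P^*H(\theta;\cdot)-E_0H(\theta;Y)|=o_p(1).$$
Hence $\hat\theta$ is consistent, and
$$0=P^*U_0+\{\Gamma+o_p(1)\}(\hat\theta-\theta_0).$$
By (7), $P^*U_0=P_n\psi+o_p(n^{-1/2})$, and the central limit theorem gives the stated limit. By (5), $E(\psi\mid Y)=U_0$. Thus $\mathrm{var}(\psi)\succeq\mathrm{var}(U_0)$, which is positive definite. $\square$

### E. Proof of Proposition 5.3

Put $F=(1+th)f_0$. Its derivatives up to order $\beta$ are bounded by $f_0$ times a polynomial. Choose a finitely supported signed measure $\lambda$ such that $\chi=\lambda*\phi_1$ has integral one and zero moments of orders $1,\dots,\beta-1$. This is possible because these conditions form a triangular system in the moments of $\lambda$.

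Let $H(y)=\int F(y-\sigma z)\,\lambda(dz)$. Both $t$ and $\sigma$ tend to zero faster than any power of $1/L$. Hence $f_0(y-\sigma z)/f_0(y)\to1$ uniformly for $y\in I_{2L}$ and $|z|\le L$, and $th\to0$ uniformly on $I_{3L}$. So $H>0$ on $I_{2L}$. Also $\int H=1$, and by (B2) the integral of $|H|$ outside $I_{2L}$ is negligible.

Let $Q$ be the normalized restriction of $H$ to $I_{2L}$, and put $q=Q*\phi_\sigma$. Up to a negligible $L_1$ error,
$$q(y)-F(y)=\int\{F(y-\sigma z)-T_y(-\sigma z)\}\,\chi(z)\,dz,$$
where $T_y$ is the Taylor polynomial of $F$ at $y$ of degree $\beta-1$. The part with $y\in I_L$ and $|z|\le L$ is bounded by $\sigma^\beta L^Cf_0(y)$. The rest has negligible $L_1$ norm, by (B2) and the Gaussian tails of $\chi$. Thus $q-F=e_1+e_2$, where $|e_1|\le\sigma^\beta L^Cf_01_{I_L}$ and $\int|e_2|$ is negligible.

On $I_L$ we have $|q-F|\le2(q+f_0)$. Considering which of $|e_1|$ and $|e_2|$ is larger, the integrand in (6) is at most $4e_1^2/f_0+4|e_2|$. Outside $I_L$ it is at most $2|F|+2|e_2|+2F^2/f_0$, whose integral there is negligible. The total is $O(\sigma^{2\beta}L^{2C})=O(\varepsilon^2)$, because $\beta\gamma>p$. $\square$
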